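# Many Responses Close the Computational Gap in Robust Sparse Estimation of Multiresponse Regression and Inverse Covariance Matrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sparse regression with $p$ predictors and $q$ responses when a fraction $\varepsilon$ of the observations come from an arbitrary distribution. With one response and $s$ relevant predictors, robust estimation in polynomial time is believed to require about $s^2$ observations, against $s\log p$ for clean data. We show that this gap closes when many responses share the same outlying rows, even if their coefficients have nothing in common. For Gaussian data with known predictor covariance and bounded response covariance, a convex estimator attains squared error
$$\frac{sL}{n}+\varepsilon\sqrt{\frac{pL}{nq}}$$
per response, where $L\asymp\log(npq)$. Thus $n\gg sL$ observations suffice once $q\ge p/s$, and the error vanishes at a fixed contamination level. Under row-sum conditions we obtain a corresponding joint guarantee for the regression and inverse covariance matrices, with all covariances unknown. A lower bound against low-degree polynomials matches the contamination term up to logarithms. A second one shows that the underlying mean estimation problem is polynomially harder for such methods if the outliers may depend on the clean observations.

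**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Robust regression

**Keywords:** Huber contamination, multiresponse regression, inverse covariance, statistical-computational gap, minimax regret

## 1. INTRODUCTION

In a genetic study of gene expression, thousands of responses are regressed on thousands of markers using a few hundred specimens. A mishandled specimen corrupts a whole row of the data. Each response depends on few markers, yet the total number of nonzero coefficients far exceeds the sample size. We ask how accurately the coefficients and the response network can then be estimated in polynomial time.

Joint estimators for clean data include MRCE [21] and CAPME [5]. Lozano, Jiang and Deng [16] posed the robust problem and proposed REG-ISE, a penalized $L_2$ distance criterion that acts as a reweighted lasso and graphical lasso. They treated fixed dimensions and left the high dimensional theory open. Their formulation raises a further question. One weight per row serves all the responses, so does having many responses make robustness easier?

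For a single response, polynomial-time estimators that tolerate outliers in the predictors use at least about $s^2$ observations [3, 14, 13], and there is strong evidence that this is necessary [10, 4]. No estimator has worst-case squared error below order $\varepsilon^2$ [11]. If only the response is contaminated, the Huber lasso attains $s\log p/n+\varepsilon^2$ up to logarithms [7], and going substantially below $\varepsilon^2$ meets another computational barrier [8].

For several responses, regression depth [11] has no known efficient algorithm. Applied to the whole coefficient matrix, the guarantee of [3] needs about $(sq)^2$ observations. The multi-task results of [23] concern corrupted tasks rather than rows. For inverse covariance matrices, entrywise robust methods [15] allow an error of order $\varepsilon$ in every entry, and the analysis of trimming in [25] restricts the outliers.

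The closest work in technique is that of Canonne et al. [6] on robust mean *testing* in $\mathbb R^N$. They use sample splitting and the fact that oblivious outliers cannot correlate with clean noise. They also identify $\varepsilon\sqrt{N/n}$ as the squared signal size detectable in polynomial time, against both oblivious and adaptive outliers. We show that the same quantity governs sparse *estimation*, but only against outliers that do not see the clean data.

Our contributions are as follows.

- We estimate a $K$-sparse Gaussian mean in dimension $N\ge n$, in polynomial time, with squared error of order $KL/n+\varepsilon\sqrt{NL/n}$ (Theorem 1). Filtering followed by thresholding gives $\varepsilon N/n$ for the second term. The sparsity $K$ may exceed $n$.
- We deduce that many responses remove the $s^2$ barrier in robust sparse regression (Theorem 2).
- We give a high dimensional guarantee for the joint problem of [16] (Theorem 3).
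- We prove a matching low-degree lower bound (Theorem 4) and a polynomial separation between Huber and adaptive contamination (Theorem 5).

## 2. MODEL SETUP

A clean observation $(x,y)\in\mathbb R^p\times\mathbb R^q$ follows
$$y=B'x+e,\qquad x\sim\mathcal N(0,\Gamma),\qquad e\sim\mathcal N(0,\Sigma),\tag{1}$$
with $x$ and $e$ independent. The targets are $B$ and $\Omega=\Sigma^{-1}$. If $P$ is the clean law, the data are independent draws from Huber's mixture $(1-\varepsilon)P+\varepsilon Q$. The law $Q$ is arbitrary. It may depend on the parameters and may alter both $x$ and $y$. Any upper bound on the contamination level can serve as $\varepsilon$.

We write $\|A\|$ for the spectral norm, $\|A\|_1$ for the entrywise $l_1$ norm, $\|A\|_0$ for the number of nonzero entries, and $\|A\|_{\rm row}=\max_j\sum_k|A_{jk}|$. Matrices are treated as vectors under the Frobenius inner product. The map $S_\lambda$ is entrywise soft thresholding, and $\Pi_V$ is the orthogonal projection on $V$. Sparsity is measured by
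$$\Psi_\lambda(\mu)=\sum_k\min(\lambda^2,\lambda|\mu_k|)\le\min\big(\lambda^2\|\mu\|_0,\ \lambda\|\mu\|_1\big).$$
The letters $C,c$ denote positive constants, which may depend on the bound $\kappa\ge2$ where one is assumed. The constant $\varepsilon_0\le 1/4$ is small and absolute.

## 3. A REGULARIZED HELD-OUT REGRET ESTIMATOR

We first treat the estimation of a sparse mean $\mu=\mathbb E_PZ\in\mathbb R^N$. Model (1) reduces to this problem through features such as $Z=\Gamma^{-1}xy'$. The contaminated sample is split into a training fold $Z_1,\dots,Z_n$ and a validation fold $\tilde Z_1,\dots,\tilde Z_n$.

### 3.1 Derivation of the Objective

Let $\ell_i(\theta)=\frac12\|Z_i-\theta\|_2^2$. Given a compact convex set $\mathcal W$ of probability weights and a reference point $\nu$, consider the penalized regret
$$\max_{w\in\mathcal W}\ \min_\theta\ \sum_{i=1}^nw_i\big[\ell_i(\theta)-\ell_i(\nu)\big]+\lambda\|\theta\|_1.\tag{2}$$
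Worst-case regret against a reference model has been used for distribution shift [2] and data mixing [24]. Its use against outliers depends on the choice of $\nu$ below.

Put $m_w=\sum_iw_iZ_i$. The inner minimizer in (2) is $S_\lambda(m_w)$, so (2) is the convex problem
$$\hat w\in\arg\min_{w\in\mathcal W}\ \tfrac12\|S_\lambda(m_w)\|_2^2-\langle\nu,m_w\rangle,\qquad\hat\mu=S_\lambda(m_{\hat w}).\tag{3}$$

**LEMMA 1.** *If $w^*\in\mathcal W$ and $\|m_{w^*}-\mu\|_\infty\le\lambda/2$, then*
$$\|\hat\mu-\mu\|_2^2\le4\Psi_\lambda(\mu)+2\max_{w\in\mathcal W}\langle\nu-\mu,\ m_w-m_{w^*}\rangle.$$

All proofs are in the Appendix. By Lemma 1, $\nu$ need not be sparse or close to $\mu$. It only has to agree with $\mu$ on the span of the training fold. That span has dimension at most $n$, so a robust estimator that ignores sparsity can supply $\nu$ from the validation fold. We use the standard spectral filter [9, 22].

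**LEMMA 2.** *For $\alpha\le3\varepsilon_0$ there is a polynomial-time map $\mathrm{Filter}_\alpha$ with the following property. For all points $z_1,\dots,z_n$ and every index set $G$ with $|G|\ge(1-\alpha)n$,*
$$\|\mathrm{Filter}_\alpha(z_1,\dots,z_n)-\bar z_G\|_2\le C\sqrt{\alpha\|\mathrm{Cov}_G\|},$$
*where $\bar z_G$ and $\mathrm{Cov}_G$ are the empirical mean and covariance on $G$.*

### 3.2 Optimization

**Algorithm 1.** The inputs are the two folds, $\alpha=3\varepsilon$, and tuning parameters $\lambda,r,R$.

*Step 1.* Compute $m_0=\mathrm{Filter}_\alpha(Z_1,\dots,Z_n)$. Let $\mathcal W$ be the set of probability vectors with
$$w_i\le\frac1{(1-\alpha)n},\qquad\|m_w-m_0\|_2\le r,\qquad w_i=0\ \text{ if }\ \|Z_i-m_0\|_2>2R+r.$$

*Step 2.* With $V=\mathrm{span}(Z_1,\dots,Z_n)$, compute $\nu=\mathrm{Filter}_\alpha(\Pi_V\tilde Z_1,\dots,\Pi_V\tilde Z_n)$.

*Step 3.* Return $\hat\mu$ from (3), or $0$ if $\mathcal W$ is empty.

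Since $\|S_\lambda(m)\|_2$ is the distance from $m$ to the cube $[-\lambda,\lambda]^N$, problem (3) is a second-order cone program. The algorithm therefore runs in polynomial time. As a function of $m_w$, the objective is convex with a 1-Lipschitz gradient. Solving it to accuracy $\zeta$ thus changes $\hat\mu$ by at most $\sqrt{2\zeta}$, and we ignore numerical error below.

### 3.3 Consistency Results

Fix $L\ge\log(2Nn)$. We assume the following of the clean law.

**(C1)** The sub-exponential norm $\|\langle v,Z-\mu\rangle\|_{\psi_1}$ is at most $\sigma$ for every unit vector $v$, and at most $\sigma_0$ for every coordinate vector.

**(C2)** $P(\|Z-\mu\|_2>R)\le e^{-2L}$, and $P(\|\Pi_V(Z-\mu)\|_2>\sigma\sqrt{nL})\le e^{-2L}$ for every subspace $V$ of dimension at most $n$.

For a large absolute constant $C_1$, set
$$\lambda=C_1\sigma_0\sqrt{L/n},\qquad r=C_1\sqrt\varepsilon\,(\sigma+R/\sqrt n).$$
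These choices require no knowledge of the sparsity.

**THEOREM 1.** *Assume (C1), (C2), $n\ge CL^2$ and $L/n\le\varepsilon\le\varepsilon_0$. For every $Q$, with probability at least $1-Ce^{-L}$,*
$$\|\hat\mu-\mu\|_2^2\le4\Psi_\lambda(\mu)+C\varepsilon\sigma\sqrt L\,\Big(\sigma+\frac R{\sqrt n}\Big).$$

For $\mathcal N(\mu,I_N)$ with $\|\mu\|_0\le K$ and $N\ge n$, the bound is $C\big(KL/n+\varepsilon\sqrt{NL/n}\big)$.

We now return to model (1), with $2n$ contaminated observations. In the next two theorems, $L=2\log(npq)$, $\lambda_0=\sqrt{L/n}$ and $L/n\le\varepsilon\le\varepsilon_0$.

**THEOREM 2.** *Suppose that $\Gamma$ is known, $\|\Gamma^{-1}\|\le\kappa$, $\mathrm{Var}(y_j)\le1$ for all $j$, and $\|\mathrm{Cov}(y)\|\le q/q_e$. Assume $n\ge CL^2$, $\min(p,q_e)\ge L$ and $pq_e\ge n$. If $\|B\|_0\le sq$, then Algorithm 1 applied to $Z=\Gamma^{-1}xy'$ satisfies, with probability at least $1-1/n$,*
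$$\frac1q\|\hat B-B\|_F^2\le C\left(\frac{sL}n+\varepsilon\sqrt{\frac{pL}{nq_e}}\right).$$

The quantity $q_e$ is the effective number of responses. It has order $q$ when $\mathrm{Cov}(y)$ has bounded spectral norm. Some such quantity must appear, since duplicating a response cannot help.

**THEOREM 3.** *Let $\Gamma$ be unknown, with $\|\Gamma^{-1}\|,\|\Gamma\|_{\rm row},\|B\|,\|\Sigma\|\le\kappa$. Assume $n\ge CL^3$, $\min(p,q)\ge L$ and $pq\ge n$. There are polynomial-time estimators for which the following hold with probability at least $1-1/n$.*

*(a) $\ \|\hat B-B\|_F^2\le C\big(\Psi_{\lambda_0}(B)+\varepsilon\lambda_0\sqrt{pq}\big)$.*

*(b) If also $\|B\|_{\rm row},\|\Sigma\|_{\rm row},\|\Omega\|_{\rm row}\le\kappa$, then $\hat\Omega$ is positive definite and*
$$\|\hat B-B\|_F^2+\|\hat\Omega-\Omega\|_F^2\le C\Big(\Psi_{\lambda_0}(B)+\Psi_{\lambda_0}(\Omega)+\varepsilon\lambda_0\sqrt{q(p+q)}\Big).$$

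The first two terms in (b) are at most $(\|B\|_0+\|\Omega\|_0)L/n$, the usual rate for clean data. Row-sum norms also enter the clean-data analyses in [5, 20].

### 3.4 Insights into Robustness

Take a Gaussian mean with $N\ge n$. Step 1 places every admissible $m_w$ within about $\sqrt{\varepsilon N/n}$ of the clean training mean. Thresholding an arbitrary such point can cost the square of this distance. In Lemma 1 the distance is instead multiplied by the contamination error of $\nu$ inside $V$, which is only about $\sqrt{\varepsilon L}$. The remaining error comes from clean validation noise, and training outliers cannot align with noise that they have not seen.

Like REG-ISE, the estimator is a weighted lasso. The criterion of [16] could not be kept, however. On clean data, at the true $B$ and a candidate precision matrix $A$, its unpenalized population value is $\frac12\log\det(A^{-1}+\Sigma)$. This has nonzero gradient at $A=\Omega$, so the consistency claim in [16] cannot be carried over as it stands.

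## 4. COMPUTATIONAL LOWER BOUNDS

For two laws $\mathbb P,\mathbb Q$ of the whole data set, define
$$\mathrm{Adv}_D=\sup\{\mathbb E_{\mathbb P}f:\ f\text{ a polynomial of degree at most }D,\ \mathbb E_{\mathbb Q}f^2\le1\}.$$
If $\mathrm{Adv}_D=1+o(1)$, the mean of every such polynomial moves by a vanishing fraction of its standard deviation under $\mathbb Q$. With $D$ polylogarithmic, this is standard evidence that no efficient test exists [12]. It is not a proof of hardness against all algorithms.

**THEOREM 4.** *Let $n,p\to\infty$ with $q\le p$, $\varepsilon\le1/2$ and $n\ge p/(q\varepsilon^2)$. Let $L=2\log(npq)$ and $D\ge1$. Let $\mathbb Q$ be the law of $n$ clean observations with $B=0$, $\Gamma=I$ and $\Sigma=I$. There is a mixture $\mathbb P$ of Huber-contaminated models (1), each with $\Gamma=I$, $\mathrm{Cov}(y)=I$ and at most $2\sqrt{p/q}+L$ nonzero entries per column of $B$, such that $\mathrm{Adv}_D=1+o(1)$ and, with probability $1-o(1)$,*
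$$\frac1q\|B\|_F^2\ge\frac{\varepsilon}{72L^2D^3}\sqrt{\frac p{nq}}.$$

An estimator whose squared error per response is below a quarter of this value would distinguish $\mathbb P$ from $\mathbb Q$ through $\|\hat B\|_F$. The contamination term of Theorem 2 is therefore matched up to logarithms when $s\ge2\sqrt{p/q}+L$. The construction contaminates only the responses. Taking $p=q$ and viewing $(x,y)$ as one response vector gives the corresponding bound for $\Omega$, of order $\varepsilon q/\sqrt n$ up to logarithms.

We next show that the independence in Huber's model is essential. Call contamination *adaptive* if $\varepsilon n$ rows may be replaced by values that depend on the other rows.

**THEOREM 5.** *Fix $\varepsilon\in(0,\varepsilon_0]$ and let $n\to\infty$ with $\varepsilon n$ an integer. Put $N=n^2$, $K=\lfloor 2n^{3/2}\rfloor$ and $L=\log(2Nn)$, and let $1\le D\le n^{1/4}$. There are laws $\mathbb P,\mathbb Q$ with $\mathrm{Adv}_D=1+o(1)$ and the following properties.*

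*(a) Under $\mathbb P$, the data are an adaptively contaminated sample of size $n$ from $\mathcal N(\mu,I_N)$. With probability $1-o(1)$, $\|\mu\|_0\le K$ and $\|\mu\|_2^2\ge c_\varepsilon n^{3/4}/(L\sqrt D)$.*

*(b) Any estimator with $\mathbb P(\|\hat\mu-\mu\|_2\le\|\mu\|_2/10)\ge2/3$ yields, with polynomial overhead, a test of $\mathbb Q$ against $\mathbb P$ with size $o(1)$ and power at least $2/3-o(1)$.*

For these parameters, Theorem 1 gives squared error $O(n^{1/2}L)$ under Huber contamination. Exhaustive search attains the same error under adaptive contamination (Appendix G). The gap between $n^{1/2}$ and $n^{3/4}$ is thus computational. Mean testing shows no such gap between the two contamination models [6].

## 5. APPLICATIONS

### 5.1 Regression with Many Responses

Fix $\varepsilon\le\varepsilon_0$, and suppose that the conditions of Theorem 2 hold with $q_e\asymp q$, or that those of Theorem 3(a) hold. The error per response tends to zero as soon as
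$$n\gg(s+p/q)\,L.$$
For example, with $p=s^2$ and $q=s$, any $n\gg s\log s$ suffices, while the single-response guarantees need about $s^2$ observations. The supports of the responses may be disjoint. If $q\ge\varepsilon^2np/(s^2L)$, the bound becomes $CsL/n$, the rate of the lasso on clean data with unit noise.

### 5.2 Network Recovery

In Theorem 3(b), let $p\le q$. Suppose that the network has order $qd$ edges, each of strength at least $c/d$, and that $\|B\|_0\le Cqd$. Threshold $\hat\Omega$ at $c/(2d)$. Every false or missed edge contributes at least $c^2/(4d^2)$ to $\|\hat\Omega-\Omega\|_F^2$. The number of mistakes, relative to the number of edges, is therefore at most
$$C\big(d^2L/n+\varepsilon d\sqrt{L/n}\big).$$
This vanishes when $n\gg d^2L$, the familiar sample size of the graphical lasso on clean data [20]. For large $d$, each edge is much weaker than the error $\varepsilon$ allowed by entrywise robust methods.

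## 6. CONCLUDING REMARKS

Responses that share only their outlying rows can make one another easier to estimate. Our guarantees are averages over responses, and a particular response may still carry an error of order $\varepsilon$. Three questions remain open: whether the row-sum conditions can be removed, whether the lower bounds follow from a reduction such as planted clique, and what the exact efficient rate is under adaptive contamination.

## APPENDIX

### A. PROOF OF LEMMA 1

For real $\theta,\mu$ and $\Delta=\theta-\mu$, we have $|\theta|-|\mu|\ge|\Delta|-2\min(|\Delta|,|\mu|)$. For $\gamma>0$ and $0<h\le1/2$, we also have $2\gamma|\Delta|\le h\Delta^2+\gamma^2/h$ and $2\gamma|\mu|\le\gamma|\mu|/h$. Summing over coordinates gives, for vectors,
$$\gamma(\|\theta\|_1-\|\mu\|_1)\ge\gamma\|\Delta\|_1-h\|\Delta\|_2^2-h^{-1}\Psi_\gamma(\mu).\tag{4}$$

Write $\hat m=m_{\hat w}$, $m^*=m_{w^*}$ and $\Delta=\hat\mu-\mu$. The gradient of $\frac12\|S_\lambda(m)\|_2^2$ is $S_\lambda(m)$. Optimality in (3) gives $\langle\hat\mu-\nu,m^*-\hat m\rangle\ge0$, that is,
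$$\langle\Delta,\hat m-m^*\rangle\le\langle\nu-\mu,\hat m-m^*\rangle.$$
Moreover $\hat m=\hat\mu+\lambda z$, where $z$ is a subgradient of $\|\cdot\|_1$ at $\hat\mu$. Hence
$$\langle\Delta,\hat m-m^*\rangle\ge\|\Delta\|_2^2+\lambda(\|\hat\mu\|_1-\|\mu\|_1)-\tfrac\lambda2\|\Delta\|_1\ge\tfrac12\|\Delta\|_2^2-2\Psi_\lambda(\mu),$$
by (4) with $\gamma=\lambda$ and $h=1/2$. The two displays prove the lemma. ∎

### B. PROOF OF LEMMA 2

We recall the known argument, in a form that needs no variance bound as input. Start from $u_i=1/n$. Let $m_u$ and $C_u$ be the mean and covariance under the normalized weights. While $\sum u_i\ge1-2\alpha$ and $C_u\ne0$, take a top unit eigenvector $v$ of $C_u$, put $\tau_i=\langle v,z_i-m_u\rangle^2$, and multiply $u_i$ by $1-\tau_i/\max_{j:u_j>0}\tau_j$. Each step zeroes a weight, so there are at most $n$ steps. Among the visited $u$ of mass at least $1-2\alpha$, return $m_u$ for the one with smallest $\|C_u\|$.

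Let $\varsigma^2=\|\mathrm{Cov}_G\|$. Any such normalized $u$ shares mass at least $1-3\alpha$ with the uniform law on $G$. Comparing both means with the mean of the shared part, by Cauchy–Schwarz,
$$\|m_u-\bar z_G\|_2\le C\sqrt\alpha\,(\|C_u\|^{1/2}+\varsigma).\tag{5}$$
If $\|C_u\|>16\varsigma^2$ and $\alpha$ is small, then
$$\sum_{i\in G}u_i\tau_i\le\varsigma^2+\|m_u-\bar z_G\|_2^2\le\tfrac12(1-2\alpha)\|C_u\|\le\tfrac12\sum_iu_i\tau_i.$$
Such a step removes no more mass from $G$ than from its complement. While only such steps occur, the total mass stays at least $1-2\alpha$. Some eligible $u$ therefore has $\|C_u\|\le16\varsigma^2$, and (5) completes the proof. ∎

### C. PROOF OF THEOREM 1

We use the following consequence of [1, Theorem 3.13]. Let $X_1,\dots,X_k$ be independent random vectors, in any dimension, with $\|\langle v,X_i\rangle\|_{\psi_1}\le\sigma$ for all unit $v$. With probability at least $1-(1+2\log k)e^{-\sqrt k}$,
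$$\big\|[X_1,\dots,X_k]\big\|\le6\max_i\|X_i\|_2+C\sigma\sqrt k.\tag{6}$$

A binomial variable $X$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, so
$$\Pr(X\ge2\mathbb EX+L)\le e^{-L}.\tag{7}$$
With probability at least $1-2e^{-L}$, the clean index sets $G$ and $\tilde G$ of the two folds therefore have size at least $(1-\alpha)n$. Condition on these sets. Each probabilistic bound below then fails with probability at most $Ce^{-L}$.

*The training fold.* Let $w^*$ be uniform on $G$ and $m^*=m_{w^*}$. Bernstein's inequality and a union bound give $\|m^*-\mu\|_\infty\le\lambda/2$. By (C2), $\max_{i\in G}\|Z_i-\mu\|_2\le R$. Then (6) gives $\|\mathrm{Cov}_G\|^{1/2}\le C(\sigma+R/\sqrt n)$, and Lemma 2 gives $\|m^*-m_0\|_2\le r$. For $i\in G$ it follows that $\|Z_i-m_0\|_2\le2R+r$. Thus $w^*\in\mathcal W$, and every $w\in\mathcal W$ satisfies
$$\|m_w-m^*\|_2\le2r,\qquad\|w-w^*\|_1\le4\alpha/(1-\alpha).\tag{8}$$
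The second bound holds because $w$ and $w^*$ are each within total variation $\alpha/(1-\alpha)$ of the uniform weights.

*The validation fold.* Condition also on the whole training fold. This fixes $V$, $m_0$ and $\mathcal W$, while the clean validation points remain independent draws from $P$. Let $\tilde m$ be their mean. By (C2) and (6), their projections on $V$ have empirical covariance of norm at most $C\sigma^2L$. Lemma 2 gives
$$\|\nu-\Pi_V\tilde m\|_2\le C\sigma\sqrt{\varepsilon L}.\tag{9}$$
Bernstein's inequality in $n$ fixed directions gives
$$|\langle\tilde m-\mu,Z_i-m_0\rangle|\le C\sigma\sqrt{L/n}\,\|Z_i-m_0\|_2\qquad\text{for all }i.\tag{10}$$

*Conclusion.* For $w\in\mathcal W$ we have $m_w-m^*\in V$ and $\sum_i(w_i-w_i^*)=0$. Hence
$$\langle\nu-\mu,m_w-m^*\rangle=\langle\nu-\Pi_V\tilde m,m_w-m^*\rangle+\sum_i(w_i-w_i^*)\langle\tilde m-\mu,Z_i-m_0\rangle.$$
Only indices with $\|Z_i-m_0\|_2\le2R+r$ contribute to the sum. By (8)–(10), the right side is at most
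$$C\sigma\sqrt{\varepsilon L}\;r+C\varepsilon\sigma\sqrt{L/n}\,(2R+r)\le C\varepsilon\sigma\sqrt L\,(\sigma+R/\sqrt n).$$
Lemma 1 finishes the proof. ∎

### D. PROOF OF THEOREM 2

**LEMMA 3.** *Let $(a,b)$ be centered and jointly Gaussian, with marginal covariances $\Sigma_a,\Sigma_b$, and let $n\ge L\ge1$. Then $Z=ab'$ satisfies (C1) and (C2) with*
$$\sigma^2=C\|\Sigma_a\|\|\Sigma_b\|,\qquad\sigma_0^2=C\max_{j,k}(\Sigma_a)_{jj}(\Sigma_b)_{kk},$$
$$R^2=C(\mathrm{tr}\,\Sigma_a+L\|\Sigma_a\|)(\mathrm{tr}\,\Sigma_b+L\|\Sigma_b\|).$$

*Proof.* The value of $R$ follows from $\|Z\|_F=\|a\|_2\|b\|_2$ and Gaussian concentration. For the rest, rescale so that $a=U_1g$ and $b=U_2g$, with $g$ standard Gaussian and $\|U_1\|=\|U_2\|=1$. Then $\langle H,Z\rangle=g'M_Hg$, where $M_H$ is the symmetric part of $U_1'HU_2$ and $\|M_H\|_F\le\|H\|_F$.

Let $V$ have orthonormal basis $H_1,\dots,H_d$, and put $f(g)=\|\Pi_V(Z-\mathbb EZ)\|_F$. Then $\mathbb Ef^2\le2d$ and $\|\nabla f\|_2\le2J$, where
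$$J(g)=\sup\{\|M_Hg\|_2:H\in V,\ \|H\|_F=1\}.$$
The function $J$ is 1-Lipschitz, and $\mathbb EJ^2\le\sum_l\|M_{H_l}\|_F^2\le d$. The Maurey–Pisier inequality [18] states that $\|\phi-\mathbb E\phi\|_{L^k}\le C\sqrt k\,\big\|\|\nabla\phi\|_2\big\|_{L^k}$ for locally Lipschitz $\phi$ and $k\ge2$. Applying it to $J$ and then to $f$ gives
$$\|f\|_{L^k}\le C(\sqrt{kd}+k).$$
The case $d=1$ gives the value of $\sigma$ in (C1), and applying that case to $(a_j,b_k)$ gives $\sigma_0$. Markov's inequality with $k=2L$ gives the second part of (C2). ∎

For the theorem take $a=\Gamma^{-1}x$ and $b=y$, so that $\mathbb EZ=B$. Lemma 3 allows $\sigma_0=C$, $\sigma^2=Cq/q_e$ and $R^2=Cpq$. Since $pq_e\ge n$, we have $\sigma\le CR/\sqrt n$. Theorem 1 gives $\|\hat B-B\|_F^2\le CsqL/n+C\varepsilon q\sqrt{pL/(nq_e)}$. ∎

### E. PROOF OF THEOREM 3

We use Algorithm 1 to estimate gradients, following the general scheme of [19, 14]. There are two stages, each with $n$ fresh observations. A stage has a target $A^*$, a compact convex set $\mathcal A\ni A^*$, and features $Z(A)$ with clean mean
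$$\mu(A)=H(A^*-A)-\Xi(A).$$

*Stage 1.* Take $A^*=B$ and $Z(A)=x(y-A'x)'$, so that $H=\Gamma$ and $\Xi=0$. Let $\mathcal A=\{A:\|A\|\le\kappa\}$, with the extra constraint $\|A\|_{\rm row}\le\kappa$ in case (b). Let $\mathcal R$ be the bracketed expression in (a).

*Stage 2.* Take $A^*=\Omega$, $\hat e=y-\hat B'x$ and $Z(A)=I-\hat e(A\hat e)'$, with
$$\mathcal A=\{A=A':\ A\succeq I/\kappa,\ \|A\|_{\rm row}\le\kappa\}.$$
Then $H=\Sigma$ and $\Xi(A)=F'\Gamma FA$, where $F=B-\hat B$. Let $\mathcal R$ be the bracketed expression in (b).

In both stages $I/\kappa\preceq H\preceq\kappa I$ and $\|H\|_{\rm row}\le\kappa$. Put $\beta=\kappa^{-2}$, $\varrho=1-\beta/2$, $T=\lceil CL\rceil$, and
$$n_t=\big\lceil\max(CL^2,\ cn\varrho^{(T-t)/3})\big\rceil,\qquad\omega_t=n/n_t,\qquad\lambda_t=\sqrt{L/n_t}\qquad(1\le t\le T).$$
For small $c$ and $n\ge CL^3$, we have $\sum_t2n_t\le n$.

**Algorithm 2.** Start from any $A_0\in\mathcal A$. For $t=1,\dots,T$, apply Algorithm 1 to $Z(A_{t-1})$ on $2n_t$ fresh observations, with contamination level $\max(\varepsilon,L/n_t)$. Call the output $\hat\mu_t$, and set
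$$Y_t=A_{t-1}+\hat\mu_t/\kappa,\qquad A_t=\arg\min_{A\in\mathcal A}\ \|A-Y_t\|_F^2+\gamma_t\|A\|_1.$$
Here $\gamma_t=2C_2\lambda_t$, with $C_2\ge1$ the constant in (12). Return $A_T$.

Let $\Delta_t=A^*-A_t$ and $\Phi_t=\|\Delta_t\|_F^2+\gamma_t\|\Delta_t\|_1$, with $\gamma_0=\gamma_1$. We show that $\Phi_T\le C\mathcal R$, provided that
$$\|\Xi(A)\|_F^2+\lambda_0\|\Xi(A)\|_1\le C\mathcal R\qquad\text{for all }A\in\mathcal A.\tag{11}$$

Given the earlier batches, the features in round $t$ are a Huber-contaminated sample. Up to sign and a fixed shift, Lemma 3 applies with $\sigma,\sigma_0=C$ and $R^2=CN$, where $N=pq$ in Stage 1 and $N=q^2$ in Stage 2. The contamination level is at most $\omega_t\varepsilon$, and $n\le pq$. The last term of Theorem 1 is therefore at most $C\omega_t^{3/2}\mathcal R$.

For the first term, note that $\|MM_1\|_1\le\|M\|_1\|M_1\|_{\rm row}$ for any matrices, so $\|H\Delta\|_1\le\kappa\|\Delta\|_1$. Using $\Psi_\lambda(\mu)\le\lambda\|\mu\|_1$ and (11), Theorem 1 gives, with probability at least $1-Ce^{-L}$,
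$$\|\hat\mu_t-H\Delta_{t-1}\|_F^2\le C_2\lambda_t\|\Delta_{t-1}\|_1+C\omega_t^{3/2}\mathcal R.\tag{12}$$
The constant $C_2$ depends only on $\kappa$.

Since $\|I-H/\kappa\|\le1-\beta$ and $((1-\beta)u+v)^2\le(1-\beta)u^2+v^2/\beta$,
$$\|A^*-Y_t\|_F^2\le(1-\beta)\|\Delta_{t-1}\|_F^2+\|\hat\mu_t-H\Delta_{t-1}\|_F^2\le(1-\beta)\Phi_{t-1}+C\omega_t^{3/2}\mathcal R.$$
The last step uses $C_2\lambda_t\le\gamma_{t-1}/2$. Strong convexity of the problem defining $A_t$ gives
$$\|\Delta_t\|_F^2+\gamma_t(\|A_t\|_1-\|A^*\|_1)\le\|A^*-Y_t\|_F^2.$$
Apply (4) with $h=\beta/2$, and use $\Psi_{\gamma_t}(A^*)\le C\omega_t\mathcal R$. This yields $\varrho\Phi_t\le(1-\beta)\Phi_{t-1}+C\omega_t^{3/2}\mathcal R$. Since $1-\beta\le\varrho^2$,
$$\Phi_t\le\varrho\,\Phi_{t-1}+C\varrho^{-(T-t)/2}\mathcal R.$$
Summing the geometric series gives $\Phi_T\le\varrho^T\Phi_0+C\mathcal R$. As $\Phi_0\le C(p+q)^2$ and $\mathcal R\ge1/n$, the choice of $T$ gives $\Phi_T\le C\mathcal R$.

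Condition (11) is trivial in Stage 1. This proves (a), and shows that $\lambda_0\|F\|_1$ obeys the same bound. In case (b) we have $\|F\|,\|F\|_{\rm row}\le2\kappa$, so
$$\|F'\Gamma FA\|_F\le2\kappa^3\|F\|_F,\qquad\|F'\Gamma FA\|_1\le2\kappa^3\|F\|_1.$$
Hence (11) holds in Stage 2, which proves (b). The total failure probability is at most $CTe^{-L}\le1/n$. ∎

### F. PROOF OF THEOREM 4

*Construction.* Put $a=(1-\varepsilon)/\varepsilon$ and $\delta^2=\varepsilon/(36L^2D^3\sqrt n)$. Let the entries of $B$ independently equal $\delta$ with probability $(pq)^{-1/2}$, and $0$ otherwise. Reset $B$ to zero if a column has more than $2\sqrt{p/q}+L$ nonzero entries or a row has more than $2+L$. By (7), a reset has probability $o(1)$. Hence $\|B\|_F^2\ge\delta^2\sqrt{pq}/2$ with probability $1-o(1)$, as claimed. Also, by the assumption on $n$,
$$\|B\|^2\le\|B\|_{\rm row}\|B'\|_{\rm row}\le9L^2\delta^2\sqrt{p/q}\le\varepsilon^2/4.$$

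Let $P_A$ be the centered Gaussian law with $\mathrm{Cov}(x)=I$, $\mathrm{Cov}(y)=I$ and $\mathbb Exy'=A$. Take clean law $P_B$, which is model (1) with $\Sigma=I-B'B$, and outlier law $P_{-aB}$. This cancels the first-order signal, as in [10, 4]. Row $i$ has law $P_{\xi_iB}$, where $\xi_i$ equals $1$ with probability $1-\varepsilon$ and $-a$ otherwise. We have $\mathbb E\xi=0$ and $|\mathbb E\xi^k|\le a^{k-1}\le\varepsilon^{1-k}$ for $k\ge2$.

*Expansion.* The quantity $\mathrm{Adv}_D^2$ is the sum of $(\mathbb E_{\mathbb P}h)^2$ over the orthonormal Hermite polynomials $h$ of degree at most $D$. The Hermite generating function of $P_A$ is $\exp(u'Av)$. By Mehler's formula, odd degrees vanish and
$$\sum_{\deg h=2j}\mathbb E_{P_A}h\ \mathbb E_{P_{\tilde A}}h=[t^j]\det(I-t\tilde A'A)^{-1},$$
where $[t^j]$ extracts a coefficient. Take an independent copy $(\tilde B,\tilde\xi)$, and put $M=\tilde B'B$ and $\pi_k=\sum_i(\xi_i\tilde\xi_i)^k$. Multiplying over rows gives
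$$\mathrm{Adv}_D^2=\sum_{j\le D/2}\mathbb E\,[t^j]\exp\Big(\sum_{k\ge1}\frac{t^k}k\,\pi_k\,\mathrm{tr}M^k\Big).$$
Because $\exp(\sum_kt^k/k)=1/(1-t)$, the coefficient of $t^j$ is a convex combination of products $\prod_l\pi_{k_l}\mathrm{tr}M^{k_l}$ with $\sum_lk_l=j$. The traces are independent of the $\pi_k$.

*The traces.* The entries of $B$ and $\tilde B$ are nonnegative, so the reset only lowers the traces, and we ignore it. Expand $\prod_l\mathrm{tr}M^{k_l}$ over $j$ row indices and $j$ column indices. There are at most $j^{2j}$ patterns of coincidences. Suppose a pattern has $r_1$ distinct rows and $r_2$ distinct columns. Every index occurs in an entry of $B$ and in an entry of $\tilde B$, so each matrix supplies at least $\max(r_1,r_2)$ distinct entries. The pattern contributes at most
$$\delta^{2j}p^{r_1}q^{r_2}(pq)^{-\max(r_1,r_2)}\le\delta^{2j}.$$

*The multipliers.* The expansion of $\prod_l\pi_{k_l}$ has at most $j^j$ patterns. A pattern with $r$ distinct indices has mean zero unless each index has total exponent at least two, which forces $r\le j/2$. Since $n\varepsilon^2\ge1$, it contributes at most $n^r\varepsilon^{2r-2j}\le(\sqrt n/\varepsilon)^j$.

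Combining the two bounds,
$$\mathrm{Adv}_D^2\le1+\sum_{j=1}^D\big(j^3\delta^2\sqrt n/\varepsilon\big)^j\le1+\sum_{j\ge1}(36L^2)^{-j}=1+o(1).\qquad∎$$

### G. PROOF OF THEOREM 5

Constants in this section may depend on $\varepsilon$. The calculation follows the one for a sparse vector planted in a subspace [17].

*Construction.* Put
$$a=\frac{1-\varepsilon}\varepsilon,\qquad\rho=n^{-1/2},\qquad\gamma=\frac{n^{-1/4}}{L\sqrt D},\qquad\tau=\frac\gamma{an}.$$
Under $\mathbb Q$, the columns of the $n\times N$ data matrix $X$ are independent $\mathcal N(0,I+\tau\mathbf 1\mathbf 1')$.

Under $\mathbb P$, draw a uniform set $O$ of $\varepsilon n$ rows. Let $\xi_i=-a$ on $O$ and $\xi_i=1$ elsewhere, so that $\xi\perp\mathbf 1$ and $\tau\|\xi\|_2^2=\gamma<1$. Let $\mu_k=\sqrt\tau\,\zeta_k$, where the $\zeta_k$ independently equal $\pm\rho^{-1/2}$ with probability $\rho/2$ each, and $0$ otherwise. Given $O$ and $\mu$, the columns are independent, and column $k$ has law
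$$\mathcal N(\mu_k\xi,\ I+\tau\mathbf 1\mathbf 1'-\tau\xi\xi').$$
The rows outside $O$ are then independent $\mathcal N(\mu,I_N)$. An adaptive adversary can draw the rows in $O$ from their conditional law. Binomial concentration gives (a).

*The advantage.* Multiply each column by $(I+\tau\mathbf 1\mathbf 1')^{-1/2}$. This preserves polynomial degrees and makes $\mathbb Q$ standard Gaussian. Under $\mathbb P$, given $O$, the columns are independent. Each is standard Gaussian except along $u=\xi/\|\xi\|_2$, where its coordinate is $\sqrt\gamma\,\zeta+\sqrt{1-\gamma}\,g$ with $g\sim\mathcal N(0,1)$. The normalized Hermite moments of this coordinate are
$$h_j=\gamma^{j/2}\,\mathbb E\,\mathrm{He}_j(\zeta)/\sqrt{j!}.$$
They vanish for $j=1,2,3$. For $j\ge4$, use $|\mathrm{He}_j(z)|\le2^j(|z|^j+j^{j/2})$ and $\mathbb E|\zeta|^j=\rho^{1-j/2}$ to get $h_j^2\le\rho^2(C\gamma/\rho)^j$. Since $N\rho^2=n\le n^{j/4}$, we have $Nh_j^2\le\Lambda^j$ with $\Lambda=C\gamma n^{3/4}$.

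With $\tilde u$ an independent copy of $u$,
$$\mathrm{Adv}_D^2=\sum_{d\le D}\mathbb E\langle u,\tilde u\rangle^d\ [t^d]\Big(1+\sum_{j\ge4}h_j^2t^j\Big)^N.$$
The coefficient is at most $[t^d]\big(1-\sum_{j\ge1}(\Lambda t)^j\big)^{-1}\le(2\Lambda)^d$. Also
$$\langle u,\tilde u\rangle=\frac{|O\cap\tilde O|-\varepsilon^2n}{\varepsilon(1-\varepsilon)n},$$
so Hoeffding's inequality for sampling without replacement gives $\mathbb E|\langle u,\tilde u\rangle|^d\le(Cd/n)^{d/2}$. Hence $\mathrm{Adv}_D^2\le\sum_{d\ge0}(C/L)^d=1+o(1)$.

*From estimation to testing.* By a standard net argument, a standard Gaussian $n\times N$ matrix $W$ satisfies, with probability $1-o(1)$,
$$\|Wv\|_2\le\vartheta:=C\sqrt{n+KL}\qquad\text{for all unit }v\text{ with }\|v\|_0\le2K.\tag{13}$$
Keep the $K$ largest entries of $\hat\mu$ and normalize the result to a unit vector $v$. Reject $\mathbb Q$ if $\|Xv\|_2>2\vartheta$. Under $\mathbb Q$ this has probability $o(1)$, because $\|I+\tau\mathbf 1\mathbf 1'\|\le2$.

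Under $\mathbb P$, truncation at most doubles the error, so a successful estimate gives $\langle v,\mu\rangle\ge\|\mu\|_2/2$. The clean rows alone then give $\|Xv\|_2\ge\sqrt{n/8}\,\|\mu\|_2-\vartheta$. This exceeds $2\vartheta$ for large $n$, since $n^{7/4}/(L\sqrt D)\gg n^{3/2}L$. This proves (b). ∎

Finally we justify the claim about exhaustive search. Find any $K$-sparse $\theta$ and any $(1-\varepsilon)n$ rows whose residuals from $\theta$ satisfy (13). The true mean and the clean rows qualify. Any two such sets share at least $n/2$ rows. Taking $v$ proportional to $\theta-\mu$ gives $\sqrt{n/2}\,\|\theta-\mu\|_2\le2\vartheta$, so $\|\theta-\mu\|_2^2=O(n^{1/2}L)$.
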